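# On the Capacity Region of a Class of Layered Erasure Cognitive Interference Channels with Unidirectional Destination Cooperation

Claude

*Autonomous unpublished manuscript*

*Abstract*—In the cognitive interference channel with unidirectional destination cooperation (CIFC-UDC), the secondary destination relays for the primary user. The outer bound of Chu and Su for this channel lets its auxiliary random variable depend on the channel noise. We ask whether this freedom can be removed, and show that it cannot: a relaying destination can do the work of feedback. We consider linear channels over a finite field in which each destination receives a random number of the leading entries of its superimposed signal. Both numbers are known to both destinations and to neither sender. The relay is assumed able to reproduce, at the primary destination, any signal of the secondary sender. When the gains are shifts, we determine the capacity region for every joint erasure law, and show that output feedback to the secondary pair does not enlarge it. For arbitrary gain matrices, we determine the region to within $\log_2(p(L+1))$ bits per user, where $p$ is the characteristic of the field and $L$ is the number of layers. On some of these channels the sum capacity exceeds the Markov form of the Chu–Su sum-rate bound, which their entire achievable region obeys.

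## I. INTRODUCTION

An unlicensed user who wishes to enter a licensed band must limit the harm done to the license holder. The *cognitive interference channel* [2] models one way of doing so: the secondary sender knows the primary message and chooses its signal accordingly. In the *CIFC-UDC*, introduced in [3], the secondary destination also transmits and acts as a relay for the primary user. Chu and Su [1] gave inner and outer bounds for this channel, and capacity results for a degraded class and a semi-deterministic class. Both classes were later extended in [4]. Without the primary sender, the model is the partially cooperative relay broadcast channel [5].

The outer bound of [1] contains the inequality

$$R_1+R_2\le I(X_1,V_{12},X_3;Y_1)+I(X_2;Y_2|X_1,V_{12},X_3),\tag{I.1}$$

where $X_3$ is the relay input. The customary Markov chain

$$V_{12}-(X_1,X_2,X_3)-(Y_1,Y_2)\tag{I.2}$$

is not required. Indeed, the variable $V_{12}$ used in the converse contains future outputs of destination 1, and these depend, through the relay, on the present noise at destination 2. A weaker chain is stated in [4], where (I.2) is also shown to hold for semi-deterministic channels. A similar noise-dependent variable appears in the relay bound of [6].

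In this work, we ask whether the absence of (I.2) is an artifact of the proof or reflects rates that can really be achieved. It reflects achievable rates, as the following example illustrates.

Let destination 1 observe $X_1\oplus X_2\oplus X_3$ and destination 2 observe $X_2$, through independent erasures of probability $1/2$. Both destinations learn both erasure patterns. Sender 2 transmits $n$ random linear combinations of about $n/2$ message bits, while the other nodes are at first silent. After $2n/3$ uses, neither destination can decode, but their observations together determine the message linearly. Each later input of sender 2 is therefore the sum of a term known to destination 1 and a term known to destination 2. Destination 2 cancels its term over the air, and destination 1 subtracts the other. Sender 1 then has $n/3$ uses free of interference, so $(R_1,R_2)=(1/6,1/2)$ is approached. Under (I.2), the bound (I.1) would give $R_1+R_2\le 1/2$.

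Our main result is that a general version of this scheme is optimal. We study finite-field linear channels with layered erasures [7] known at both destinations, under the condition that the relay can reproduce the signal of sender 2 at destination 1. For the shift gains of [8], we obtain the capacity region exactly. For arbitrary gain matrices, we obtain it within a gap that is logarithmic in the number of layers. These channels are in general neither degraded nor semi-deterministic. Our converse allows output feedback to the secondary pair, whereas our scheme uses none.

The closest earlier work is that of Vaze and Varanasi [9]. They showed that *two-way* receiver cooperation attains the *degrees of freedom* of delayed state feedback in Gaussian MIMO networks whose receivers have equally many antennas. Their links fade separately, so neither model contains the other. Here cooperation runs in one direction, the erasure law is arbitrary, and for shift gains the entire capacity region is found. With true feedback, the two-user erasure broadcast channel was solved in [10] and its multiple-input version in [11]. For the layered version, [12] gives bounds that meet in special cases. Its two-user capacity region follows from our result (Remark 2).

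Section II defines the model. Section III gives the achievable rate region, and Section IV gives the outer bound and the two capacity results. Section V answers the question about (I.2), and Section VI concludes.

## II. NOTATIONS, DEFINITIONS AND CHANNEL MODEL

### A. Notations

Let $\mathbb F$ be the field with $q=p^t$ elements, $p$ prime. Rates and entropies for channels over $\mathbb F$ are taken to base $q$, so one unit is $\log_2q$ bits. For an additive subgroup $\mathcal W$ of a vector space over $\mathbb F$, we write $\dim\mathcal W=\log_q|\mathcal W|$. For a matrix or column vector $M$, we write $M^{(j)}$ for its first $j$ rows. Also, $x^+=\max(x,0)$.

### B. Definitions and Channel Model

Codes are defined as in [1]. The messages $W_1,W_2$ are independent and uniform. The input $X_1^n$ is a function of $W_1$, the input $X_2^n$ is a function of $(W_1,W_2)$, and $X_{3,i}$ is a function of $Y_2^{i-1}$. Destination $k$ must decode $W_k$ from $Y_k^n$ with vanishing average error probability. The capacity region is denoted by $\mathcal C$.

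We write $\mathcal C_{\rm fb}$ for the capacity region when $X_{2,i}$ and $X_{3,i}$ may also depend on $(Y_1^{i-1},Y_2^{i-1})$. Clearly $\mathcal C\subseteq\mathcal C_{\rm fb}$.

*Definition 1:* A CIFC-UDC is *linear* if $X_j\in\mathbb F^{k_j}$ and

$$\begin{aligned}Y_1&=\big(S,\;P_S(A_1X_1+A_2X_2+A_3X_3)\big),\\ Y_2&=\big(S,\;Q_S(B_1X_1+B_2X_2)\big).\end{aligned}\tag{II.1}$$

The gain matrices $A_j,B_j$ are fixed. The state $S$ takes finitely many values, is i.i.d. over time, is independent of the messages, and determines the matrices $P_S,Q_S$.

*Definition 2:* A linear CIFC-UDC has a *strong relay link* if $\operatorname{Im}A_2\subseteq\operatorname{Im}A_3$.

*Definition 3:* A linear CIFC-UDC is a *layered erasure* channel if all gain matrices have $L$ rows, $S=(N_1,N_2)\in\{0,\dots,L\}^2$, and $P_S,Q_S$ retain the first $N_1$ and $N_2$ entries respectively. The joint law of $(N_1,N_2)$ is arbitrary.

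*Definition 4:* A layered erasure channel has *shift gains* if all inputs lie in $\mathbb F^L$, $A_j=D^{d_{1j}}$ and $B_j=D^{d_{2j}}$. Here $D$ shifts a vector down by one entry, and $d_{ij}\in\{0,\dots,L\}$. Shifts are measured from the strongest link into each destination, so $\min_jd_{1j}=\min_jd_{2j}=0$. The relay link is strong exactly when $d_{13}\le d_{12}$.

We put $X=(X_1,X_2)$, $A=[A_1\ A_2]$ and $B=[B_1\ B_2]$. Let $\mathcal X$ be the space of values of $X$, and let $\mathcal X_2$ be its subspace $\{x_1=0\}$. Finally, define

$$A_S=P_SA,\qquad B_S=Q_SB,\qquad C_S=\begin{bmatrix}A_S\\B_S\end{bmatrix},$$

$$m_1=\mathbb E\operatorname{rank}P_S[A\ A_3],\qquad m_2=\mathbb E\operatorname{rank}B_S .$$

## III. A NEW ACHIEVABLE RATE REGION FOR THE LINEAR CIFC-UDC

The scheme combines interference neutralization [13], the additive splitting of a linear function between two terminals as in [14], and backward decoding [15]. Decoding runs backward on two time scales, one for each destination.

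*Theorem 1:* Consider a linear CIFC-UDC with a strong relay link. Let $\mathcal U,\mathcal V$ be random additive subgroups of $\mathcal X$, independent of $S$, such that always

$$\mathcal U\subseteq\mathcal X_2,\qquad \mathcal V+\mathcal X_2=\mathcal X .\tag{III.1}$$

Then $\mathcal C$ contains every nonnegative pair satisfying

$$\begin{align}R_1&\le m_1-\mathbb E\dim A_S\mathcal U\tag{III.2.A}\\ R_2&\le \mathbb E\dim C_S\mathcal U\tag{III.2.B}\\ R_2&\le m_2-\mathbb E\dim B_S\mathcal V\tag{III.2.C}\\ R_1&\le \mathbb E\dim C_S\mathcal V.\tag{III.2.D}\end{align}$$

*Proof:* Passing to the prime field multiplies all rates and dimensions by the same factor, so assume $q=p$. By closure, assume that each rate is zero or strictly below both of its bounds.

Fix $K$. We use $K+1$ *epochs*, each consisting of blocks $b=0,\dots,K$ of length $n$. Each of the first $K$ epochs carries fresh messages $w_k(b)\in\mathbb F^{\lfloor nR_k\rfloor}$, for $k=1,2$ and $b=1,\dots,K$. All other message vectors, including $w_2(K+1)$, are zero. Write $w_1^-(b)$ for the vector $w_1(b)$ of the preceding epoch, taken to be zero in the first epoch. The rates are reduced by the factor $K^2/(K+1)^2$, which tends to one.

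*Codebook.* Let $\mathbf U,\mathbf V\subseteq\mathcal X^n$ be products of $n$ independent copies of $\mathcal U$ and of $\mathcal V$. Draw the following linear maps independently and uniformly:

- $G_0$ and $G_2$, from secondary messages into $\mathbf U$ and $\mathcal X_2^n$ respectively;
- $G_1$ and $G_4$, from primary messages into $\mathbf V$;
- $G_3$, from primary messages into $(\mathbb F^{k_3})^n$.

Fixed matrices act on blocks letter by letter. Let $\mathbf P,\mathbf B,\mathbf C$ be the block-diagonal matrices formed from $P_S,B_S,C_S$ in the block under discussion. Call that block *good* if these four maps are injective:

1. $\mathbf P(AG_4+A_3G_3)$ modulo $\mathbf PA\mathbf U$;
2. $\mathbf CG_0$;
3. $\mathbf BG_2$ modulo $\mathbf B\mathbf V$;
4. $\mathbf CG_1$.

By (III.1) and the strong relay link, $A\mathcal V+\operatorname{Im}A_3=\operatorname{Im}[A\ A_3]$. Also $\mathbf B\mathcal X_2^n+\mathbf B\mathbf V=\mathbf B\mathcal X^n$. Given the states and subgroups, the four maps are therefore uniformly random linear maps into

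$$\mathbf P(\operatorname{Im}[A\ A_3])^n/\mathbf PA\mathbf U,\qquad \mathbf C\mathbf U,\qquad \mathbf B\mathcal X^n/\mathbf B\mathbf V,\qquad \mathbf C\mathbf V .$$

The dimensions of these spaces, divided by $n$, converge in probability to the four bounds in (III.2). A uniformly random linear map from dimension $r$ to dimension $r'$ fails to be injective with probability at most $q^{r-r'}$. Hence all $(K+1)^2$ blocks are good with probability tending to one. We show that no error occurs in that event, so that some fixed choice of the codebook has vanishing error probability.

*Senders.* In block $b$, the senders transmit

$$x(b)=G_1w_1(b)+G_4w_1^-(b)+G_2w_2(b)+G_0w_2(b+1).\tag{III.3}$$

The last two terms lie in $\mathcal X_2^n$, so sender 1 needs only $W_1$.

*Decoding at destination 2.* At the end of each epoch, destination 2 works backward from $b=K$. It subtracts the contribution of $w_2(b+1)$ from $\mathbf Bx(b)$ and reduces modulo $\mathbf B\mathbf V$. Property 3 gives $w_2(b)$.

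*Shared vectors.* Call a vector *shared* at a given time if it is the sum of two *shares*, one computable by each destination from what it has observed so far. A linear function of shared vectors, with coefficients determined by past states, is shared.

After block $b$, the vector $\mathbf Cx(b)$ is shared. Its lower part is observed by destination 2. Its upper part is the signal received by destination 1 minus $\mathbf PA_3x_3(b)$, and destination 2 knows the latter term.

Suppose inductively that all $w_1^-(b)$ are shared when the epoch begins. Let $\Lambda_b$ be a left inverse of $\mathbf CG_0$ in block $b$, chosen by a fixed rule. Define $\hat w(0)=0$ and

$$\hat w(b+1)=\Lambda_b\mathbf C\big(x(b)-G_4w_1^-(b)-G_2\hat w(b)\big).$$

Then $\hat w(b)$ is shared before block $b$ starts. By (III.3), the difference $e(b)=w_2(b)-\hat w(b)$ satisfies

$$e(0)=0,\qquad e(b+1)=-\Lambda_b\mathbf C\big(G_1w_1(b)+G_2e(b)\big).\tag{III.4}$$

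Thus $e(b)$ need not vanish, but it depends only on the states and on the *primary* messages of the current epoch.

At the end of the epoch, destination 2 knows every $w_2(b)$. By (III.3), each $\mathbf CG_1w_1(b)$ is then shared. By property 4, so is each $w_1(b)$, which completes the induction.

*Relaying.* Since the relay link is strong, there is a linear map $\Gamma$ with $A_3\Gamma x=Ax$ for all $x\in\mathcal X_2$. The vector

$$\tilde x_3(b)=G_3w_1^-(b)-\Gamma G_2\hat w(b)$$

is shared before block $b$. Destination 2 transmits its share of it. Destination 1 applies $\mathbf PA_3$ to the other share and adds the result to its received signal. It obtains

$$\begin{aligned}\mathbf P\big(Ax(b)+A_3\tilde x_3(b)\big)={}&\mathbf P(AG_4+A_3G_3)w_1^-(b)\\&+\mathbf PA\big(G_1w_1(b)+G_2e(b)\big)\\&+\mathbf PAG_0w_2(b+1).\end{aligned}\tag{III.5}$$

*Decoding at destination 1.* Destination 1 works backward through the epochs, starting with the last, whose fresh messages are zero. Once it knows the primary messages of an epoch, it can compute the second term of (III.5), by (III.4). The third term vanishes modulo $\mathbf PA\mathbf U$. Property 1 then gives the primary messages of the preceding epoch. ∎

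*Remark 1:* In the interference forwarding of [1], destination 2 decodes part of $W_2$ and helps destination 1 decode it too. Here destination 2 helps cancel a message that it has not yet decoded, and helps forward a message that it need never decode. It uses the states of a block only after the block has ended.

## IV. A NEW OUTER BOUND AND TWO CAPACITY RESULTS FOR THE LINEAR CIFC-UDC

Let the rows of $T_S$ be a basis of those linear forms in the row space of $B_S$ that vanish on $\mathcal X_2$, and let $\tau_S=\operatorname{rank}T_S$. Thus $T_SX$ is the part of the observation of destination 2 that depends on $X_1$ alone.

The next bound gives both outputs to one destination at a time, following Ozarow and Leung [16]. In addition, it conditions on the whole sequence of values of $T_SX$, which accounts for the fact that sender 1 does not know $W_2$.

*Theorem 2:* Consider any linear CIFC-UDC, and let $(R_1,R_2)\in\mathcal C_{\rm fb}$ and $\varepsilon>0$. There are finite-valued random variables $(U,V,X)$, independent of $S$, such that $X_1$ is a function of $U$ and

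$$\begin{align}R_1-\varepsilon&\le m_1-H(A_SX|U,S)\tag{IV.1.A}\\ R_2-\varepsilon&\le H(C_SX|U,S)\tag{IV.1.B}\\ R_2-\varepsilon&\le m_2-\mathbb E\tau_S-H(B_SX|T_SX,V,S)\tag{IV.1.C}\\ R_1-\varepsilon&\le \mathbb E\tau_S+H(C_SX|T_SX,V,S).\tag{IV.1.D}\end{align}$$

*Proof:* In Appendix A. ∎

For shift gains, put $\delta=d_{12}$ if $d_{22}=0$, and $\delta=d_{11}$ otherwise. Put $\kappa=\min(d_{11}+d_{22},\,d_{12}+d_{21})$ if these two sums differ, and $\kappa=L$ if they are equal. Let

$$\bar N=\max\big(\min(N_1,\kappa)-\delta,\;N_2\big).$$

*Theorem 3:* For a layered erasure CIFC-UDC with shift gains and $d_{13}\le d_{12}$, we have $\mathcal C=\mathcal C_{\rm fb}$. This region is the set of nonnegative pairs satisfying

$$\begin{align}R_1&\le \mathbb EN_1-\sum_{l=1}^L\alpha_l\Pr\{N_1-d_{12}\ge l\}\tag{IV.2.A}\\ R_2&\le\sum_{l=1}^L\alpha_l\Pr\{\max(N_1-d_{12},\,N_2-d_{22})\ge l\}\tag{IV.2.B}\\ R_2&\le\sum_{l=1}^L(1-\beta_l)\Pr\{N_2\ge l\}\tag{IV.2.C}\\ R_1&\le\mathbb E(N_1-\kappa)^++\sum_{l=1}^L\beta_l\Pr\{\bar N\ge l\}\tag{IV.2.D}\end{align}$$

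for some $\alpha,\beta\in[0,1]^L$ with $\beta_l=1$ for all $l\le d_{22}$.

*Proof:* Here $m_k=\mathbb EN_k$. Put $\bar X=BX$. Put $X'=X_1$ if $d_{22}=0$, and $X'=X_2$ otherwise. Since $\min(d_{21},d_{22})=0$, the map $X\mapsto(\bar X,X')$ is a bijection, and

$$AX=D^{\delta}\bar X\pm\big(D^{d_{11}+d_{22}}-D^{d_{12}+d_{21}}\big)X'.$$

The matrix $I-D^j$ is invertible for $j\ge1$, so the last term ranges over $\operatorname{Im}D^\kappa$. Consequently, $C_SX$ is equivalent to $\bar X^{(\bar N)}$ together with $(N_1-\kappa)^+$ further entries, which $X'$ can set arbitrarily. Moreover, we may take $T_SX=\bar X^{(\tau_S)}$, where $\tau_S=\min(N_2,d_{22})$.

For the converse, apply Theorem 2 and set $\alpha_l=H(X_2^{(l)}|X_2^{(l-1)},U)$. Given $U$, the vectors $A_SX$ and $B_SX$ are equivalent to the first $(N_1-d_{12})^+$ and the first $(N_2-d_{22})^+$ entries of $X_2$. The chain rule turns (IV.1.A) and (IV.1.B) into (IV.2.A) and (IV.2.B), up to $\varepsilon$.

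Next set $\beta_l=H(\bar X^{(l)}|\bar X^{(l-1)},V)$ for $l>d_{22}$, and $\beta_l=1$ otherwise. For each state $s$, the chain rule gives

$$\tau_s+H(B_sX|T_sX,V)=\sum_{l\le N_2}\beta_l,$$

$$\tau_s+H(C_sX|T_sX,V)\le(N_1-\kappa)^++\sum_{l\le\bar N}\beta_l .$$

These yield (IV.2.C) and (IV.2.D), up to $\varepsilon$. Let $\varepsilon\to0$ and use the compactness of the set of $(\alpha,\beta)$.

For achievability, draw random sets $\mathcal I,\mathcal J\subseteq\{1,\dots,L\}$ that contain $l$ with probabilities $\alpha_l$ and $\beta_l$. Take

$$\mathcal U=\{x:\ x_1=0,\ \operatorname{supp}x_2\subseteq\mathcal I\},\qquad \mathcal V=\{x:\ \operatorname{supp}Bx\subseteq\mathcal J\}.$$

For every $x_1$, some $x_2$ makes all entries of $Bx$ after the first $d_{22}$ vanish. Since $\mathcal J$ contains every $l\le d_{22}$, condition (III.1) holds. On $\mathcal V$ the variable $X'$ is unconstrained, so

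$$\dim C_S\mathcal V=(N_1-\kappa)^++|\{l\in\mathcal J:\ l\le\bar N\}|.$$

The other three dimensions count the elements of $\mathcal I$ or $\mathcal J$ in the corresponding initial segments. Hence (III.2) becomes (IV.2). ∎

*Remark 2:* Remove sender 1 by taking $d_{11}=d_{21}=L$, and set the other shifts to zero. Then (IV.2) is also the capacity region of the two-user layered erasure broadcast channel with output feedback, no relay, and the state known at both receivers. The converse is Theorem 3 with a silent relay. For achievability, the sender computes $X_3$ from the feedback and transmits $X_2+X_3$, and destination 2 subtracts $X_3$. For this channel, therefore, the relay and the feedback are worth exactly the same. For $L=1$ the region is that of [10].

We turn to arbitrary gain matrices. Let $T_j,\tau_j$ denote $T_S,\tau_S$ when $N_2=j$, so that $\tau_j=\operatorname{rank}B^{(j)}-\operatorname{rank}B_2^{(j)}$. For $0\le j\le L$, put

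$$\mathcal K_j=\mathcal X_2\cap\ker A^{(j)},\qquad \mathcal K'_j=\ker B^{(j)}.$$

*Definition 5:* Let $\mathcal P$ be the set of nonnegative pairs satisfying

$$\begin{align}R_1&\le m_1-\mathbb Eu_{N_1}\tag{IV.3.A}\\ R_2&\le\mathbb E\min_j\,(u_j+\dim C_S\mathcal K_j)\tag{IV.3.B}\\ R_2&\le m_2-\mathbb Ev_{N_2}\tag{IV.3.C}\\ R_1&\le\mathbb E\min_j\,(v_j+\dim C_S\mathcal K'_j)\tag{IV.3.D}\end{align}$$

for some real sequences $0=u_0\le\dots\le u_L$ and $0=v_0\le\dots\le v_L$ with $v_j\ge\tau_j$ for all $j$.

The set $\mathcal P$ is a projection of a polyhedron, so it is closed and can be computed by linear programming.

*Theorem 4:* For every layered erasure CIFC-UDC with a strong relay link, $\mathcal C_{\rm fb}\subseteq\mathcal P$. Moreover, if $(R_1,R_2)\in\mathcal P$, then

$$\big((R_1-\gamma)^+,(R_2-\gamma)^+\big)\in\mathcal C,\qquad \gamma=\log_q\big(p(L+1)\big).$$

For packets of $t$ bits, that is, $q=2^t$, the gap is thus $1+\log_2(L+1)$ bits, regardless of $t$, the gains and the erasure law. The proof uses the following lemma.

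*Lemma 1:* Let $\mathcal L_0\supseteq\dots\supseteq\mathcal L_L$ be subspaces of $\mathcal X$, and let $0=z_0\le\dots\le z_L$. There is a random additive subgroup $\mathcal W\subseteq\mathcal L_0$ whose image in $\mathcal L_0/\mathcal L_j$ always has dimension at most $z_j$, for each $j$, and such that every linear map $M$ satisfies

$$\mathbb E\dim M\mathcal W\ge\min_j\,(z_j+\dim M\mathcal L_j)-\gamma .$$

*Proof:* Put $n_j=\lfloor tz_j\rfloor$. For $j=1,\dots,L$ in turn, draw $n_j-n_{j-1}$ independent uniform vectors from $\mathcal L_{j-1}$. Let $\mathcal W$ be the subgroup generated by these vectors and $\mathcal L_L$. Only the first $n_j$ vectors can lie outside $\mathcal L_j$, which proves the first assertion.

Form a combination of the drawn vectors with independent uniform coefficients in $\mathbb F_p$, and add an independent uniform element of $\mathcal L_L$. Call the result $\xi$. Given the vectors, $\xi$ is uniform on $\mathcal W$, so

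$$\Pr\{M\xi=0\}=\mathbb E\,q^{-\dim M\mathcal W}.$$

Now condition on the coefficients instead. If $j$ is the largest index for which the first $n_j$ coefficients vanish, then $\xi$ is uniform on $\mathcal L_j$. This index equals a given $j$ with probability at most $p^{-n_j}\le pq^{-z_j}$. Therefore

$$\mathbb E\,q^{-\dim M\mathcal W}\le p\sum_{j=0}^Lq^{-z_j-\dim M\mathcal L_j},$$

and Jensen's inequality finishes the proof. ∎

*Proof of Theorem 4:* For the converse, apply Theorem 2 and put

$$u_j=H(A^{(j)}X|U),\qquad v_j=\tau_j+H(B^{(j)}X|T_jX,V).$$

Then $u$ is nondecreasing and $v_j\ge\tau_j$. The right sides of (IV.1.A) and (IV.1.C) are those of (IV.3.A) and (IV.3.C). Given $U$ and $A^{(j)}X$, the vector $X$ lies in a known coset of $\mathcal K_j$. Hence $H(C_sX|U)\le u_j+\dim C_s\mathcal K_j$, which gives (IV.3.B).

For $i\le j$, the row spaces of $T_i$, $T_j$ and $B^{(j)}$ are nested, so

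$$H(B^{(j)}X|T_iX,V)\le(\tau_j-\tau_i)+H(B^{(j)}X|T_jX,V)=v_j-\tau_i.\tag{IV.4}$$

The left side is at least $v_i-\tau_i$, so $v$ is nondecreasing.

Fix a state $s$ with $N_2=l$ and any $j$, and put $i=\min(j,l)$. The row spaces of $B^{(j)}$ and $T_l$ intersect in that of $T_i$, and the row space of $C_s$ contains that of $T_l$. Counting ranks gives

$$H(C_sX|B^{(j)}X,T_lX)\le\dim C_s\mathcal K'_j-\tau_l+\tau_i .$$

Since $T_lX$ determines $T_iX$, adding (IV.4) yields

$$\tau_l+H(C_sX|T_lX,V)\le v_j+\dim C_s\mathcal K'_j,$$

which gives (IV.3.D). Letting $\varepsilon\to0$ proves $\mathcal C_{\rm fb}\subseteq\mathcal P$.

For achievability, obtain $\mathcal U$ from Lemma 1 applied to $(\mathcal K_j,u_j)$, and $\mathcal V'$ from Lemma 1 applied to $(\mathcal K'_j,v_j)$. Let $\pi(x)=x_1$. Since $\dim\pi\mathcal K'_j=k_1-\tau_j$ and $v_j\ge\tau_j$, the lemma gives $\mathbb E\dim\pi\mathcal V'\ge k_1-\gamma$. We can therefore enlarge $\mathcal V'$ to a subgroup $\mathcal V$ with $\mathcal V+\mathcal X_2=\mathcal X$, adding at most $\gamma$ to its expected dimension. Then

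$$\mathbb E\dim A_S\mathcal U\le\mathbb Eu_{N_1},\qquad \mathbb E\dim B_S\mathcal V\le\mathbb Ev_{N_2}+\gamma .$$

The lemma with $M=C_s$ shows that the bounds (III.2.B) and (III.2.D) are at least (IV.3.B) and (IV.3.D) minus $\gamma$. All bounds in (III.2) are nonnegative, so Theorem 1 completes the proof. ∎

## V. THE MARKOV FORM OF THE SUM-RATE BOUND

Let $\Sigma_{\rm M}$ be the supremum of the right side of (I.1) over all distributions that satisfy (I.2).

*Theorem 5:*

(a) For every discrete memoryless CIFC-UDC, each pair in the achievable region of [1, Theorem 1] satisfies $R_1+R_2\le\Sigma_{\rm M}$.

(b) Consider a layered erasure channel with shift gains and $d_{12}=d_{13}=d_{22}=0$. Suppose that $N_1$ and $N_2$ have the same distribution and that $\Pr\{N_1\ne N_2\}>0$. Put $m=\mathbb EN_1$ and $\bar m=\mathbb E\max(N_1,N_2)$. Then

$$\max_{\mathcal C}\,(R_1+R_2)\ \ge\ \frac{2m\bar m}{m+\bar m}\ >\ m\ \ge\ \Sigma_{\rm M}.$$

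In particular, the Markov chain (I.2) cannot be added to the outer bound of [1].

*Proof:* Part (a) is proved in Appendix B.

For (b), the chain (I.2) makes $S$ independent of $(V_{12},X_1,X_2,X_3)$. Since $N_1$ and $N_2$ have the same law,

$$I(X_2;Y_2|X_1,V_{12},X_3)=I(X_2;Y_1|X_1,V_{12},X_3).$$

The right side of (I.1) is then $I(X_1,X_2,X_3;Y_1)\le m$.

In Theorem 3, set every $\alpha_l$ and $\beta_l$ equal to $\theta=m/(m+\bar m)$. Because $(N_1-\kappa)^++\bar N\ge\max(N_1,N_2)$, both users attain the rate $(1-\theta)m=\theta\bar m$. Finally, the assumptions imply $\bar m>m>0$. ∎

*Remark 3:* The example of Section I has $q=2$, $L=1$, $d_{21}=1$ and all other shifts zero. Its capacity region is

$$R_2\le\tfrac12,\qquad 6R_1+4R_2\le3 .$$

By Theorem 5, the inner bound of [1] gives nothing beyond time sharing here. The outer bound of [1] contains $(1/2,1/2)$, as is seen by taking independent uniform inputs and $V_{12}=Y_1$. Thus neither bound is tight.

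*Remark 4:* The Markov form also fails without any shared state. Consider

$$Y_1=X_1+X_2+X_3+Z_1,\qquad Y_2=X_2+Z_2,$$

with independent standard Gaussian noises and average powers $(10^4,1,1)$. As in the preceding proof, $\Sigma_{\rm M}\le\frac12\log(1+102^2)=\frac12\log10405$.

Group the channel uses in pairs. Sender 1 uses independent Gaussian symbols of full power, and sender 2 sends one standard Gaussian symbol twice. Destination 2 is silent in the first use and sends $-1/3$ times its first output in the second. The interference plus noise at destination 1 has variances $2$ and $14/9$ and covariance $2/3$, hence determinant $8/3$. Treating it as noise gives

$$R_1+R_2\ge\tfrac14\log\big(10^8\cdot\tfrac38\big)+\tfrac14\log3>\tfrac12\log10600>\Sigma_{\rm M}.$$

## VI. CONCLUSION

The auxiliary variable in the Chu–Su outer bound cannot be restricted by the usual Markov chain. A relaying destination can react to its own channel noise and obtain gains normally associated with feedback. For layered erasure channels with a strong relay link and the state known at both destinations, we found the capacity region exactly for shift gains, and within $\log_2(p(L+1))$ bits per user for arbitrary gains.

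The scheme requires the relay to know the past states of destination 1. It also requires the relay's signal to undergo the same erasures as the interference it cancels. We have not determined the capacity region without these assumptions or with a weaker relay link.

## APPENDIX A
## PROOF OF THEOREM 2

Consider a sequence of feedback codes with vanishing error probability. Write $X(i)=(X_{1,i},X_{2,i})$ and $J_i=C_{S_i}X(i)$. By induction, $(S^i,J^i)$ determines $(Y_1^i,Y_2^i)$ and $X_{3,i+1}$. Put

$$\Theta_i=\big(S_i,T_{S_i}X(i)\big),\qquad U_i=(W_1,S^{i-1},J^{i-1}),\qquad V_i=\big(W_2,J^{i-1},(\Theta_k)_{k\ne i}\big).$$

The variable $U_i$ determines $X_{1,i}$ and $X_{3,i}$. The variable $\Theta_k$ is a function of $(W_1,S_k)$. Hence $(U_i,V_i,X(i))$ is a function of the messages and of the states other than $S_i$, and so it is independent of $S_i$.

By Fano's inequality,

$$\begin{aligned}nR_1-o(n)&\le I(W_1;Y_1^n)\le\sum_iI(U_i;Y_{1,i}|S_i)\\&\le nm_1-\sum_iH(A_{S_i}X(i)|U_i,S_i),\end{aligned}\tag{A1}$$

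and

$$nR_2-o(n)\le I(W_2;S^n,J^n|W_1)\le\sum_iH(J_i|U_i,S_i).\tag{A2}$$

The sequence $\Theta^n$ is a function of $Y_2^n$ and is independent of $W_2$. Therefore

$$\begin{aligned}nR_2-o(n)&\le H(Y_2^n|\Theta^n)-H(Y_2^n|W_2,\Theta^n)\\&\le n(m_2-\mathbb E\tau_S)-\sum_iH(B_{S_i}X(i)|\Theta_i,V_i).\end{aligned}\tag{A3}$$

Here the first term is bounded by counting ranks. For the second, we use the chain rule and add $J^{i-1}$ to the conditioning. Finally,

$$\begin{aligned}nR_1-o(n)&\le H(J^n|W_2,S^n)\\&\le H(\Theta^n|S^n)+H(J^n|W_2,\Theta^n)\\&\le n\,\mathbb E\tau_S+\sum_iH(J_i|\Theta_i,V_i).\end{aligned}\tag{A4}$$

Let $\iota$ be an independent uniform time index. Take $U=(\iota,U_\iota)$, $V=(\iota,V_\iota)$, $X=X(\iota)$ and $S=S_\iota$. Dividing (A1)–(A4) by $n$ gives (IV.1) for large $n$. ∎

## APPENDIX B
## PROOF OF THEOREM 5(a)

We use the variables of [1, Theorem 1] and write $U=(U_{1p},U_1,U_{2p},U_2)$. In that theorem, $X_3$ is generated from $(U_{1p},U_{2p})$, $X_1$ from $(U_{1p},U_1,V_1)$, and $\hat Y_2$ from $(U,X_3,Y_2)$. The last fact implies

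$$I(Y_1,V_1,V_{12};\hat Y_2|U,X_3)\le I(Y_2;\hat Y_2|U,X_3).$$

Add the first constraint of [1, (III.1.E)] to the last constraint of [1, (III.1.F)]. Subtract the first and last binning constraints of [1, (III.1.D)]. With $V=(U,V_1,V_{12})$, this gives

$$R_1+R_2\le I(V,X_3;Y_1)+I(V_2;Y_2|U,X_3)-I(V_1,V_{12};V_2|U).$$

Given $U$, the input $X_3$ is independent of $(V_1,V_{12},V_2)$. Given $(V,X_3)$, the input $X_1$ is independent of $V_2$. Hence

$$\begin{aligned}I(V_2;Y_2|U,X_3)-I(V_1,V_{12};V_2|U)&\le I(V_2;Y_2|V,X_3)\\&\le I(V_2;Y_2|X_1,V,X_3)\\&\le I(X_2;Y_2|X_1,V,X_3).\end{aligned}\tag{B1}$$

Since $V$ satisfies (I.2), we obtain $R_1+R_2\le\Sigma_{\rm M}$.

The first constraint of [1, (III.1.E)] may be dropped only in a case where $R_1=0$. In that case put $U'=(U_{1p},U_1,U_{2p})$. The second constraint of [1, (III.1.F)] and the first and third binning constraints give

$$R_2\le I(U_2,V_2;Y_2|U',X_3)-I(V_1;U_2,V_2|U').$$

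Repeat (B1) with $U'$, $V_1$ and $(U_2,V_2)$ in place of $U$, $(V_1,V_{12})$ and $V_2$. This gives $R_2\le I(X_2;Y_2|X_1,U',V_1,X_3)\le\Sigma_{\rm M}$. ∎

## REFERENCES

[1] H.-Y. Chu and H.-J. Su, "On the capacity region of the cognitive interference channel with unidirectional destination cooperation," in *Proc. IEEE ISIT*, 2011.

[2] N. Devroye, P. Mitran, and V. Tarokh, "Achievable rates in cognitive radio channels," *IEEE Trans. Inf. Theory*, vol. 52, 2006.

[3] H.-Y. Chu, "On the achievable rate regions for a class of cognitive radio channels: interference channel with degraded message sets with unidirectional destination cooperation," in *Proc. IEEE ISIT*, 2010.

[4] M. Kazemi and S. Hashemgeloogerdi, "On the cooperative communication over cognitive interference channel," arXiv:1401.7261, 2014.

[5] Y. Liang and G. Kramer, "Rate regions for relay broadcast channels," *IEEE Trans. Inf. Theory*, vol. 53, 2007.

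[6] A. El Gamal, A. Gohari, and C. Nair, "A strengthened cutset upper bound on the capacity of the relay channel and applications," arXiv:2101.11139, 2021.

[7] D. N. C. Tse and R. D. Yates, "Fading broadcast channels with state information at the receivers," *IEEE Trans. Inf. Theory*, vol. 58, 2012.

[8] A. S. Avestimehr, S. N. Diggavi, and D. N. C. Tse, "Wireless network information flow: a deterministic approach," *IEEE Trans. Inf. Theory*, vol. 57, 2011.

[9] C. S. Vaze and M. K. Varanasi, "The degrees of freedom of MIMO networks with full-duplex receiver cooperation but no CSIT," arXiv:1209.1291, 2012.

[10] L. Georgiadis and L. Tassiulas, "Broadcast erasure channel with feedback: capacity and algorithms," in *Proc. NetCod*, 2009.

[11] C.-C. Wang and J. Han, "The capacity region of two-receiver multiple-input broadcast packet erasure channels with channel output feedback," *IEEE Trans. Inf. Theory*, vol. 60, 2014.

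[12] S. Li, D. Tuninetti, and N. Devroye, "On the capacity region of the layered packet erasure broadcast channel with feedback," in *Proc. IEEE ICC*, 2019.

[13] S. Mohajer, S. N. Diggavi, C. Fragouli, and D. N. C. Tse, "Approximate capacity of a class of Gaussian interference-relay networks," *IEEE Trans. Inf. Theory*, vol. 57, 2011.

[14] J. Körner and K. Marton, "How to encode the modulo-two sum of binary sources," *IEEE Trans. Inf. Theory*, vol. 25, 1979.

[15] F. M. J. Willems and E. C. van der Meulen, "The discrete memoryless multiple-access channel with cribbing encoders," *IEEE Trans. Inf. Theory*, vol. 31, 1985.

[16] L. H. Ozarow and S. K. Leung-Yan-Cheong, "An achievable region and outer bound for the Gaussian broadcast channel with feedback," *IEEE Trans. Inf. Theory*, vol. 30, 1984.
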